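# The limits of approximating Procrustes mean shapes by Euclidean averages

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The multidimensional scaling mean of a sample of reflection shapes is found by averaging Gram matrices and projecting. We determine how closely procedures of this kind can approach a Procrustes mean. Let the shapes have $k$ landmarks in $\mathbb R^m$, with $k>m\ge3$, and lie within $\epsilon$ of a shape whose smallest singular value is at least $\sigma$, where $\epsilon$ and $\sigma$ are small. The best worst-case error obtainable from the average Gram matrix is of order $\epsilon\min(1,\epsilon/\sigma)$. From averages of equivariant tensors of order at most $2s$, or at most $2s+1$, it is of order $\epsilon\min(1,\epsilon/\sigma)^{2s}$, uniformly in $k$ and in the sample size $n\ge2s+1$. For fixed $\sigma$, equivariant matrices can therefore give error $O(\epsilon^3)$ and nothing better, and we attain this order in closed form. For weighted samples and fixed small $\sigma$, an equivariant embedding with error $O(\epsilon^{2s+1})$ has least dimension of order $k^{2s}$. If the embedding is arbitrary and may depend on a reference shape within $\epsilon$ of the data, the least dimension is of order $k^s$.

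*Some key words:* Bures–Wasserstein distance; Equivariant embedding; Extrinsic mean; Lower bound; Procrustes mean shape; Reflection shape.

## 1. Introduction

The full Procrustes mean of planar shapes can be read off from one averaged Hermitian matrix (Kent, 1994). In three or more dimensions, Procrustes means are instead computed by repeatedly realigning the whole sample. Dryden et al. (2008) studied a substitute, the mean $\phi$-shape, which needs only the average of the Gram matrices of the pre-shapes. Their Theorem 2 shows that it differs from the usual means by $O(\epsilon^2)$ for data of radius $\epsilon$, and their simulations show that the agreement deteriorates near collinear shapes.

There are two ways in which one might do better: change the projection, or average something other than the Gram matrix. We find the limits of both. The projection will be an arbitrary function. The averaged quantity will be required only to share the rotational equivariance of the Gram matrix, and in §6 we drop this requirement as well.

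The general theory of extrinsic means is due to Bhattacharya & Patrangenaru (2003). Its application to the Gram embedding was developed further by Bhattacharya (2008) and Bandulasiri et al. (2009). Huckemann (2012) related the intrinsic and Procrustes means of concentrated data, and showed that means based on Gram matrices can respond poorly to changes in nearly degenerate shapes. Pennec (2019) expanded the intrinsic mean on a general manifold, with error $O(\epsilon^5)$, in terms of tangent moments at a nearby reference point. These works analyse particular approximations. We know of no earlier lower bound on the order of approximation that covers all embeddings of a given tensor order or dimension.

Our lower bounds compare two samples having the same averages. Matching moments by means of Chebyshev polynomials is a standard device, used for example by Kong & Valiant (2017), and the use of the Walsh spectrum of a kernel in §6 follows an idea of Li et al. (2021). Our upper bounds rest on a series for the squared Procrustes distance whose $j$th term involves only tensors of order $2j$. Up to a factor, its first term is a divergence studied by Lesniewski & Ruskai (1999). We are not aware of the full series having appeared before.

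The main result is the pair of matching bounds in Theorems 3 and 4. Section 3 first treats the Gram matrix and gives an explicit third-order correction to the mean $\phi$-shape. Section 6 determines how many coordinates each order of accuracy requires.

## 2. Mean shapes and averaged features

### 2·1. *Reflection shapes*

Throughout, $k>m\ge3$ and $q=k-1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of matrices, and $\|\cdot\|_*$ for the sum of the singular values. A pre-shape is an $m\times q$ matrix $X$ with $\|X\|=1$. Its reflection shape is identified with $P=X^\top X$, and $\mathcal P$ is the set of these matrices. If also $Q=Y^\top Y$, the partial Procrustes distance is given by

$$
d^2(P,Q)=\min_{R\in\mathcal O(m)}\|X-RY\|^2=\operatorname{tr}P+\operatorname{tr}Q-2\|XY^\top\|_* .\tag{1}
$$

On $\mathcal P$ we have $d=2\sin(\rho/2)$, where $\rho$ is the Riemannian distance. The last expression in (1) extends $d$ to the Bures–Wasserstein metric on all positive semidefinite matrices (Bhatia et al., 2019), and $d(A^\top A,B^\top B)\le\|A-B\|$ whenever $A$ and $B$ have the same size.

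We say that $Y$ is *aligned* with $X$ if $XY^\top$ is symmetric and positive semidefinite, or equivalently if $\|X-Y\|=d(P,Q)$. Each of the $m$ ordered singular values of $X$ is 1-Lipschitz for $d$. The smallest is denoted by $\sigma(P)$.

For a symmetric matrix $A$, let $\phi(A)$ be obtained by retaining the $m$ largest eigenvalues, breaking ties arbitrarily, and rescaling to unit trace. If $P\in\mathcal P$, $\sigma(P)>0$ and $\|A-P\|\le\sigma(P)^2/4$, then

$$
d\{\phi(A),P\}\le 8\|A-P\|/\sigma(P).\tag{2}
$$

Indeed, the truncation $A_m$ is then positive semidefinite and is a best rank-$m$ approximation to $A$, so $\|A_m-P\|\le2\|A-P\|$. Lemma 5.4 of Tu et al. (2016) implies that $d(B,P)\le2\|B-P\|/\sigma(P)$ for every positive semidefinite $B$ of rank at most $m$. Finally, normalizing a vector at most doubles its distance from a given unit vector.

### 2·2. *The approximation problem*

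Fix a continuous, strictly increasing function $h$ on $[0,2]$ that is infinitely differentiable near zero, with $h(0)=0$ and $h'(0)=1$. A *mean* of $Q_1,\dots,Q_n\in\mathcal P$ is a minimizer $P_*$ of

$$
F(P)=\operatorname{ave}_i\,h\{d^2(P,Q_i)\},
$$

where $\operatorname{ave}$ denotes the sample average. The partial Procrustes, full Procrustes and intrinsic means correspond to $h(u)=u$, $u-u^2/4$ and $\arccos^2(1-u/2)$, respectively.

DEFINITION 1. *A feature map is any function $f$ from $\mathcal P$ to a finite-dimensional real vector space. It is equivariant if $f(UPU^\top)=\Gamma(U)f(P)$ for all $U\in\mathcal{SO}(q)$, where $\Gamma$ is a continuous linear representation. It then has degree at most $r$ if the entries of $\Gamma(U_\theta)$ are trigonometric polynomials of degree at most $r$, where $U_\theta$ rotates the first two coordinates through $\theta$.*

Every equivariant map has finite degree. A list of equivariant tensors of order at most $r$ has degree at most $r$, however long the list is. For example, any list of powers, roots or spectral projections of $P$, multiplied by arbitrary functions of its eigenvalues, has degree at most two. No continuity of $f$ is assumed.

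DEFINITION 2. *Let $\mathcal C_n(\epsilon,\sigma)$ be the set of samples of size $n$ lying within distance $\epsilon$ of some centre $P_0\in\mathcal P$ with $\sigma(P_0)\ge\sigma$. Put*

$$
\operatorname{err}_n(f;\epsilon,\sigma)=\inf_T\,\sup\, d[T\{\operatorname{ave}_if(Q_i)\},P_*],
$$

*where $T$ ranges over all functions with values in $\mathcal P$, and the supremum is over samples in $\mathcal C_n(\epsilon,\sigma)$ and their means.*

If two samples in the class have the same average of $f$, then $\operatorname{err}_n$ is at least half the distance between their means. All our lower bounds use this observation. We write

$$
\omega_j(\epsilon,\sigma)=\epsilon\min(1,\epsilon/\sigma)^j .
$$

Unless stated otherwise, the positive constants $c,C,\delta,\delta_1,\dots$ and those implied by $O(\cdot)$ depend only on $m$, $h$ and the integer $s$, when it is present. In particular, they do not depend on $k$ or $n$.

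### 2·3. *Concentrated samples*

If a sample lies within $\epsilon$ of $P_0$, every mean lies within $2\epsilon$ of $P_0$, since any more distant shape is further than $P_0$ from every observation.

We also regard $F$ as a function on the pre-shape sphere. For a pre-shape $X$ near the data, choose pre-shapes $Y_i$ of the $Q_i$ aligned with $X$, and put $G_X(X')=\operatorname{ave}_ih(\|X'-Y_i\|^2)$. Then $G_X\ge F$ near $X$, with equality at $X$. The norm $\|\cdot\|_*$ is smooth at invertible matrices. Hence, if every $XY_i^\top$ is invertible, $F$ is smooth at $X$ and

$$
\operatorname{grad}F(X)=\operatorname{grad}G_X(X)=-2\operatorname{ave}_i h'(\|X-Y_i\|^2)\,(Y_i-\langle Y_i,X\rangle X).\tag{3}
$$

LEMMA 1. *There is $\delta_1>0$ with the following property. Suppose that the sample lies within $\epsilon$ of $P_0$, where $0<\epsilon\le\delta_1\sigma(P_0)$. Then the mean $P_*=M^\top M$ is unique, and is the only stationary point of $F$ within $2\epsilon$ of $P_0$. If $d(P,P_*)\le4\delta_1\sigma(P_0)$, then*

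$$
\tfrac12d^2(P,P_*)\le F(P)-F(P_*)\le2d^2(P,P_*),\tag{4}
$$

$$
\|\operatorname{grad}F(P)\|\le C\,d(P,P_*).\tag{5}
$$

*If the $Y_i=M+E_i$ are aligned with $M$, then $\operatorname{ave}_iE_i=\kappa M+O(\epsilon^3)$ for a scalar $\kappa=O(\epsilon^2)$.*

*Proof.* Write $\sigma=\sigma(P_0)$. Suppose that $X$ and $Y$ are within a small multiple of $\sigma$ of a pre-shape of $P_0$. The symmetric part of $XY^\top$ then satisfies

$$
S=\tfrac14\{(X+Y)(X+Y)^\top-(X-Y)(X-Y)^\top\}\succeq\tfrac12\sigma^2I .
$$

Thus $F$ is smooth in the region considered, and every mean is stationary.

Let $M$ be a pre-shape of any stationary point within $2\epsilon$ of $P_0$. Take $Y_i=M+E_i$ and a pre-shape $X=M+V$ of $P$, all aligned with $M$, so that $\|E_i\|\le3\epsilon$. The skew part $W$ of $XY_i^\top$ equals that of $VE_i^\top$, whence $\|W\|\le3\epsilon\|V\|$. For orthogonal $R$,

$$
\langle R-I,S+W\rangle=-\tfrac12\operatorname{tr}\{(R-I)^\top S(R-I)\}+\langle R-I,W\rangle\le\|W\|^2/\sigma^2 .
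$$

Therefore $0\le\|X-Y_i\|^2-d^2(P,Q_i)\le18\epsilon^2\|V\|^2/\sigma^2$, and so

$$
0\le G_M(X)-F(P)\le C\delta_1^2\|V\|^2 .
$$

Put $w_i=h'(\|E_i\|^2)=1+O(\epsilon^2)$. By (3), stationarity gives $\operatorname{ave}_iw_iY_i=\kappa'M$, where $\kappa'=1+O(\epsilon^2)$. This proves the assertion about $\operatorname{ave}_iE_i$. Moreover,

$$
\|X-Y_i\|^2-\|E_i\|^2=-2\langle V,Y_i\rangle=\|V\|^2-2\langle V,E_i\rangle .
$$

Taylor's theorem now gives

$$
G_M(X)-G_M(M)=\kappa'\|V\|^2+O\{\|V\|^2(\|V\|+\epsilon)^2\}.
$$

For small $\delta_1$, this proves (4) with $M^\top M$ in place of $P_*$. Every mean is within $4\epsilon$ of $M^\top M$, so $M^\top M$ is the unique mean.

Finally, $G_X$ has second derivative at most $C$ along unit-speed great circles in a fixed neighbourhood of $X$, and its gradient at $X$ is $O(\delta_1)$. A descent step of length $\|\operatorname{grad}F(X)\|/C$ shows that $F(P_*)\le F(P)-\|\operatorname{grad}F(X)\|^2/(2C)$. With (4), this gives (5). □

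For the lower bounds we use the centre $P_\sigma=M_\sigma^\top M_\sigma$, where

$$
M_\sigma=(L_\sigma,0),\qquad L_\sigma=\operatorname{diag}(2\sigma,\sigma,\zeta,\dots,\zeta),\qquad \zeta^2=\frac{1-5\sigma^2}{m-2}.\tag{6}
$$

Its smallest singular value is $\sigma$ when $\sigma$ is small. In proving a lower bound $c\,\omega_j$, we may assume that $\epsilon/\sigma$ is less than any prescribed constant. Otherwise we replace $\sigma$ by a large constant multiple of $\epsilon$, which only shrinks the class of samples.

## 3. The multidimensional scaling mean and its correction

### 3·1. *The best use of the average Gram matrix*

Write $\hat\Xi=\operatorname{ave}_iQ_i$, and let $\hat P=\phi(\hat\Xi)$ be the mean $\phi$-shape. The upper bound below is Theorem 2 of Dryden et al. (2008), expressed in Procrustes distance with the dependence on $\sigma$ made explicit. The lower bound shows that no other projection improves the worst-case error by more than a constant factor.

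THEOREM 1. *There are $c,C,\delta>0$ such that, for $f(P)=P$, $n\ge2$ and $0<\epsilon,\sigma\le\delta$,*

$$
c\,\omega_1(\epsilon,\sigma)\le\operatorname{err}_n(f;\epsilon,\sigma)\le C\omega_1(\epsilon,\sigma).
$$

*The estimator $\hat P$ satisfies the upper bound.*

*Proof.* Align the $Y_i$ with a pre-shape $X_0$ of the centre, and stack the matrices $n^{-1/2}Y_i$ vertically. The result has Gram matrix $\hat\Xi$ and is within $\epsilon$ of the corresponding stack of copies of $X_0$, which has rank at most $m$. Its best rank-$m$ approximation is therefore within $2\epsilon$ of that stack. After normalization we obtain

$$
d(\hat P,P_0)\le4\epsilon,\qquad d(\hat P,P_*)\le6\epsilon .\tag{7}
$$

If $\epsilon/\sigma(P_0)$ is small, Lemma 1 gives

$$
\hat\Xi=(1+2\kappa)P_*+\operatorname{ave}_iE_i^\top E_i+O(\epsilon^3).\tag{8}
$$

Then $d(\hat P,P_*)\le C\epsilon^2/\sigma(P_0)$ by (2). With (7), this proves the upper bound.

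For the lower bound, the first sample consists of $n$ copies of $P_\sigma$. The second has $\lfloor n/2\rfloor$ copies of each of $P_\sigma\pm\frac12\epsilon\sigma\operatorname{diag}(1,-1,0,\dots,0)$, and one copy of $P_\sigma$ if $n$ is odd. Both lie within $\epsilon$ of $P_\sigma$ and have $\hat\Xi=P_\sigma$.

The nonnegative diagonal pre-shapes of the two perturbed shapes are aligned with $M_\sigma$. Their average displacement from $M_\sigma$ has first two diagonal entries $-\epsilon^2/(256\sigma)$ and $-\epsilon^2/(32\sigma)$, up to $O(\epsilon^4/\sigma^3)$. Take the inner product of (3) with the tangent vector whose diagonal is $(1,-2,0,\dots,0)$. For the second sample this gives $\|\operatorname{grad}F(M_\sigma)\|\ge c\epsilon^2/\sigma$. By (5), the two means are at least $c\epsilon^2/\sigma$ apart. □

### 3·2. *A third-order formula*

Write $\hat P=\sum_{a=1}^m\lambda_a\Pi_a$, where $\Pi_a=u_au_a^\top$ and the $u_a$ are orthonormal. Put $\lambda_0=0$ and $\Pi_0=I-\sum_{a=1}^m\Pi_a$. For $0\le a,b\le m$, let $r_{ab}$ be the polynomial of degree less than $m$ that interpolates $\{(x+\lambda_a)(x+\lambda_b)\}^{-1}$ at $\lambda_1,\dots,\lambda_m$, in Hermite's sense if there are ties. Define

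$$
\hat S=\sum_{a,b=0}^m\Pi_a\operatorname{ave}_i\{(Q_i-\lambda_aI)\,Q_i\,r_{ab}(Q_i)\,(Q_i-\lambda_bI)\}\,\Pi_b .
$$

This is a function of the $m+2$ matrices $\operatorname{ave}_iQ_i^j$ $(j=1,\dots,m+2)$. For $m=3$, it needs five averaged matrices and no alignment of the data.

THEOREM 2. *For each $\sigma>0$ there are $\epsilon_0,C>0$, depending only on $m$, $h$ and $\sigma$, such that*

$$
d\{\phi(\hat\Xi-\hat S),P_*\}\le C\epsilon^3
$$

*for every sample in $\mathcal C_n(\epsilon,\sigma)$ with $\epsilon\le\epsilon_0$.*

*Proof.* Constants in this proof may depend on $\sigma$. By (2) and (8), $\hat P$ has a pre-shape $\hat M=M+O(\epsilon^2)$. After a common orthogonal transformation of all the pre-shapes, its rows are $\lambda_l^{1/2}u_l^\top$.

Consider one observation $Y=M+E$ aligned with $M$, with shape $Q$, and put

$$
\Delta=Q-\hat P=\hat M^\top E+E^\top\hat M+O(\epsilon^2).
$$

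Since $\hat ME^\top$ is symmetric up to $O(\epsilon^3)$,

$$
\hat M\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_m)E+E\hat P+O(\epsilon^2).
$$

The $l$th row of $E\Pi_b$ is thus $\lambda_l^{1/2}(\lambda_l+\lambda_b)^{-1}u_l^\top\Delta\Pi_b+O(\epsilon^2)$. It follows that

$$
\Pi_aE^\top E\,\Pi_b=\Pi_a\Delta\,\hat Pr_{ab}(\hat P)\,\Delta\Pi_b+O(\epsilon^3).
$$

The coefficients of $r_{ab}$ are bounded, because the interpolated function has bounded derivatives on $[\sigma^2/2,1]$. Replacing $\hat Pr_{ab}(\hat P)$ by $Qr_{ab}(Q)$ therefore costs $O(\epsilon^3)$. Also $\Pi_a\Delta=\Pi_a(Q-\lambda_aI)$ and $\Delta\Pi_b=(Q-\lambda_bI)\Pi_b$. Hence $\hat S=\operatorname{ave}_iE_i^\top E_i+O(\epsilon^3)$.

By (8), $\hat\Xi-\hat S=(1+2\kappa)P_*+O(\epsilon^3)$. The result follows from (2) and the scale invariance of $\phi$. □

## 4. A lower bound for equivariant embeddings

The case $s=1$ of the next theorem shows that no further equivariant matrices can improve the exponent in Theorem 2.

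THEOREM 3. *For each integer $s\ge0$ there are $c,\delta>0$ such that every equivariant feature map of degree at most $2s+1$ satisfies*

$$
\operatorname{err}_n(f;\epsilon,\sigma)\ge c\,\omega_{2s}(\epsilon,\sigma)\qquad(n\ge2s+1;\ 0<\epsilon,\sigma\le\delta).
$$

*Proof.* We may assume that $\sigma$ and $\tau=\epsilon/(3\sigma)$ are small. Let $Q(\theta)$ be the shape of $M_\sigma U_\theta$. It is within $\epsilon$ of $P_\sigma$ when $|\theta|\le\tau$.

By equivariance, the coordinates of $f\{Q(\theta)\}$ are trigonometric polynomials of degree at most $2s+1$. They have period $\pi$, because $Q(\theta)$ does. They therefore belong to the space $\mathcal T$ of trigonometric polynomials of degree at most $s$ in $2\theta$. This space is spanned by the constant function and the functions $\tan^l\theta/(1+\tan^2\theta)^s$ $(l=1,\dots,2s)$.

We first construct the two samples. Put $\ell=2s+1$. Let $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ be the solutions in $(-1,1)$ of $\cos(\ell\arccos x)=0$ and $\cos(\ell\arccos x)=1/2$, respectively. These are the simple roots of two polynomials that differ only in their constant terms. By Newton's identities, their power sums agree up to order $2s$ and differ at order $\ell$. Consider the equations

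$$
\sum_{j=1}^\ell\frac{x_j^l}{(1+\tau^2x_j^2)^s}=\sum_{j=1}^\ell\frac{a_j^l}{(1+\tau^2a_j^2)^s}\qquad(l=1,\dots,2s).
$$

At $\tau=0$ they have the solution $x_j=b_j$, where the Jacobian $(lb_j^{l-1})$ has rank $2s$. The implicit function theorem gives solutions $x_j=b_j(\tau)$ tending to $b_j$ as $\tau\to0$.

Let $\nu$ put mass $1$ at each $\arctan(\tau a_j)$ and mass $-1$ at each $\arctan\{\tau b_j(\tau)\}$. Then $\nu$ is supported in $[-\tau,\tau]$ and annihilates $\mathcal T$. Form one sample from the shapes $Q(\theta)$ at the first set of angles, and another from those at the second. In each, repeat every shape $\lfloor n/\ell\rfloor$ times and fill the remaining places with $P_\sigma$. The samples have the same average of $f$. Denote their objective functions by $F_1,F_2$ and their means by $P_1,P_2$.

Next we locate $P_1$. It is unique, so it is unchanged by reversing any of the coordinates $3,\dots,q$. It therefore consists of a $2\times2$ block followed by a diagonal block. Its leading $m\times m$ submatrix is nonsingular, because $d(P_1,P_\sigma)\le2\epsilon<\sigma$. Since its rank is at most $m$, the remaining diagonal entries vanish.

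The $2\times2$ block is the Gram matrix of the first two columns of a pre-shape within $2\epsilon$ of $M_\sigma$. It thus equals $\operatorname{diag}(4\sigma^2,\sigma^2)+O(\epsilon\sigma)$. Consequently $P_1$ has a pre-shape $X(\theta_0)$, where

$$
X(\theta)=(\operatorname{diag}(\zeta_1,\dots,\zeta_m),0)\,U_\theta,\qquad \zeta_1=2\sigma+O(\epsilon),\quad\zeta_2=\sigma+O(\epsilon),\quad\theta_0=O(\tau),
$$

and all the $\zeta_a$ are positive.

For a $2\times2$ matrix, $\|A\|_*^2=\|A\|^2+2|\det A|$. By (1), the squared distance between the shape of $X(\theta)$ and $Q(\theta')$ is therefore

$$
u(v)=u_0+2\alpha\{1-(1-\beta v)^{1/2}\},\qquad v=\sin^2(\theta-\theta'),\tag{9}
$$

where $u_0=O(\epsilon^2)$ and

$$
\alpha=(2\zeta_1+\zeta_2)\sigma=\{5+O(\tau)\}\sigma^2,\qquad\beta=3\sigma^2(\zeta_1^2-\zeta_2^2)/\alpha^2=\tfrac9{25}+O(\tau).
$$

Put $H(v)=h\{u(v)\}$. The derivatives of $u$ of orders $1,\dots,s+2$ are positive and of exact order $\sigma^2$ on $[0,1]$. For small $\sigma$, the chain rule gives

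$$
H^{(s+1)}(0)=h'(u_0)u^{(s+1)}(0)+O(\sigma^4)\ge c\sigma^2,\qquad H^{(s+2)}(v)=O(\sigma^2).\tag{10}
$$

Now

$$
(F_1-F_2)\{X(\theta)\}=\frac{\lfloor n/\ell\rfloor}{n}\int H\{\sin^2(\theta-\theta')\}\,d\nu(\theta'),
$$

and the factor before the integral is at least $1/(2\ell)$. The Taylor polynomial of $H$ of degree $s$ contributes nothing, because $\nu$ annihilates $\mathcal T$. The derivative of the integral at $\theta_0$ is thus

$$
\frac{2H^{(s+1)}(0)}{s!}\int(\theta_0-\theta')^\ell\,d\nu(\theta')+O(\sigma^2\tau^{\ell+2}).
$$

Since $\theta_0/\tau$ is bounded and the lower power sums agree,

$$
\int(\theta_0-\theta')^\ell\,d\nu(\theta')=\tau^\ell\Big\{\sum_jb_j^\ell-\sum_ja_j^\ell+o(1)\Big\}\qquad(\tau\to0),
$$

uniformly in $k$, $n$ and $\sigma$. Hence the derivative of $(F_1-F_2)\{X(\theta)\}$ at $\theta_0$ has modulus at least $c\sigma^2\tau^\ell$.

The gradient of $F_1$ vanishes at $X(\theta_0)$, and the curve has speed at most $3\sigma$. Therefore $\|\operatorname{grad}F_2(P_1)\|\ge c\sigma\tau^\ell$. By (5), $d(P_1,P_2)\ge c\epsilon^{2s+1}/\sigma^{2s}$, as required. □

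COROLLARY 1. *For every equivariant feature map and all sufficiently large $n$, the mean is not a function of the averaged features, even for arbitrarily concentrated samples. If the centre is unrestricted, the worst-case error is at least $c\epsilon$ for small $\epsilon$, where $c$ depends on the degree of the map.*

*Proof.* The degree is finite, so Theorem 3 applies for some $s$. For the second assertion, take $\sigma=\epsilon$. □

*Remark* 1. For the three standard penalties, the lower bound of order $\epsilon^{2s+1}$ holds around every full-rank centre that has two distinct singular values, with a constant depending on the centre. Rotate in the plane belonging to those two values. As $\epsilon\to0$, the parameters in (9) have limits $u_0=0$ and $\alpha,\beta\in(0,1)$, and the proof needs only $H^{(s+1)}(0)\ne0$ in this limit. For the partial Procrustes and intrinsic means, this holds because $h$ has nonnegative Taylor coefficients. For the full Procrustes mean, $H(v)$ is an increasing affine function minus $2\alpha(1-\alpha)(1-\beta v)^{1/2}$. This last term would vanish for $m=2$, where $\alpha=1$, in agreement with the planar closed form.

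## 5. Attaining the lower bound

### 5·1. *A series for the Procrustes distance*

For $z>0$, put

$$
A_P=(I+\mathrm iP/z)^{-1},\qquad B=A_P-A_Q,
$$

where $\mathrm i^2=-1$ and the dependence on $z$ is suppressed. We write $B^*$ for the conjugate transpose.

LEMMA 2. *For all $P,Q\in\mathcal P$,*

$$
d^2(P,Q)=-\frac1\pi\int_0^\infty\log\det(I-B^*B)\,dz=\sum_{j=1}^\infty D_j,\qquad D_j=\frac1{\pi j}\int_0^\infty\operatorname{tr}\{(B^*B)^j\}\,dz\ge0.\tag{11}
$$

*Moreover,*

$$
\|B\|\le d(P,Q)\left[\frac1{\max\{\sigma(P),z\}}+\frac1{\max\{\sigma(Q),z\}}\right].\tag{12}
$$

*Proof.* The Cayley transforms $2A_P-I$ and $2A_Q-I$ are unitary. Half their difference is $B$, and half their sum is

$$
S=A_P+A_Q-I=A_P(I+PQ/z^2)A_Q .
$$

Hence $I-B^*B=S^*S$. The nonzero eigenvalues of $PQ$ are the squares of the nonzero singular values of $XY^\top$, so $S$ is invertible, and

$$
\det(I-B^*B)=\frac{\det(I+PQ/z^2)^2}{\det(I+P^2/z^2)\det(I+Q^2/z^2)} .
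$$

Take logarithms and use $\int_0^\infty\log(1+a^2/z^2)\,dz=\pi a$ for $a\ge0$. With (1), this gives the first equality in (11). The second follows by monotone convergence.

For aligned pre-shapes $X$ and $Y$,

$$
B=(\mathrm i/z)A_P\{(Y-X)^\top Y+X^\top(Y-X)\}A_Q .
$$

The matrices $A_P$ and $A_Q$ have operator norm at most one. The singular values of $YA_Q/z$ are $\zeta/|z+\mathrm i\zeta^2|\le\min(1/\zeta,1/z)$, where $\zeta$ runs over those of $Y$. The same holds for $X$, and (12) follows. □

### 5·2. *Reduction to finitely many tensors*

Fix $s\ge1$, and let $e_1(Q),\dots,e_m(Q)$ be the elementary symmetric functions of the eigenvalues of $Q$. Let $f_s(Q)$ be the list of all tensors

$$
t(Q)\,Q^{a_1}\otimes\dots\otimes Q^{a_s}\qquad(0\le a_1,\dots,a_s\le2sm),\tag{13}
$$

where $t$ is a monomial of degree at most $4s^2$ in the $e_a$. These are equivariant tensors of order $2s$, and their number depends only on $m$ and $s$.

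For $\sigma(P)>0$, put $\chi_P=\det(I+\mathrm iP/z)$ and $w=1-\chi_Q/\chi_P$. Define $\tilde D_j$ as in (11), with $B$ replaced by $\tilde B=(1-w^{2s})B$. Since $|\chi_Q/\chi_P|\le\sigma(P)^{-2m}$, these integrals converge and are continuous in $P$. Put

$$
K_s(P,Q)=\sum_{l=1}^s\frac{h^{(l)}(0)}{l!}\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l\le s}}\tilde D_{j_1}\cdots\tilde D_{j_l}.
$$

LEMMA 3. *Let $\sigma(P)>0$.*

(i) *The function $K_s(P,\cdot)$ is a linear combination of the coordinates of $f_s$.*

(ii) *There is $\delta_2>0$ such that, if $d=d(P,Q)\le\delta_2\sigma(P)$, the gradient of $h(d^2)-K_s(P,Q)$ with respect to the pre-shape of $P$ has norm at most $Cd^{2s+1}/\sigma(P)^{2s}$.*

*Proof.* (i) Since $Q$ is symmetric and has rank at most $m$,

$$
\chi_QA_Q=\sum_{a=0}^m(\mathrm i/z)^a\sum_{b=0}^a(-1)^be_{a-b}(Q)\,Q^b ,
$$

where $e_0=1$. Also

$$
\tilde B=\chi_P^{-1}(1+w+\dots+w^{2s-1})(\chi_QA_P-\chi_QA_Q).
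$$

Thus, for fixed $P$ and $z$, $\tilde B$ is a combination of $A_P,I,Q,\dots,Q^m$ whose coefficients are polynomials of degree at most $2s$ in the $e_a(Q)$.

Expand $\operatorname{tr}\{(\tilde B^*\tilde B)^j\}$ accordingly. Each term is the trace of a cyclic word of length $2j$ whose letters are powers of $Q$ or matrices independent of $Q$. Such a word has at most $j$ maximal runs of powers of $Q$. Its trace is therefore a linear function of some $Q^{a_1}\otimes\dots\otimes Q^{a_j}$, with exponents at most $2jm$. Its coefficient has degree at most $4sj$ in the $e_a(Q)$.

As functions of $Q$, the integrands thus lie in a fixed finite-dimensional space, and so does their integral $\tilde D_j$. Products with $j_1+\dots+j_l\le s$ are then linear in the tensors (13).

(ii) Write $\sigma=\sigma(P)$ and $\eta=d/\sigma$. A dot denotes differentiation along a unit-speed curve through the pre-shape of $P$. Say that a quantity has *weight* $j$ if it is $O(\eta^{2j-2}d^2)$ and its derivative is $O(\eta^{2j-2}d)$. Since $d\le\eta$, weights add under multiplication.

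Lemma 2 gives $\|B\|\le3\eta$ and $\pi^{-1}\int\|B\|^2dz\le d^2$. Applying the latter inequality to two nearby points of the curve, and using Fatou's lemma, gives $\pi^{-1}\int\|\dot A_P\|^2dz\le1$. By the Cauchy–Schwarz inequality,

$$
D_j\le(3\eta)^{2j-2}d^2,\qquad|\dot D_j|\le\frac2\pi\int\|B\|^{2j-1}\|\dot A_P\|\,dz\le2(3\eta)^{2j-2}d .
$$

Differentiation under the integral is justified by (12), which also bounds $\|\dot A_P\|$. Thus $D_j$ has weight $j$, and $\sum_{j>s}D_j$ has weight $s+1$.

The derivative of $\log(1+\mathrm i\zeta^2/z)$ in $\zeta$ has modulus at most $2/\zeta$. Since singular values are 1-Lipschitz, $w=O(\eta)$ and $\dot w=O(1/\sigma)$, uniformly in $z$. For $j\le s$, the factor $|1-w^{2s}|^{2j}$ is therefore $1+O(\eta^{2s})$, with derivative $O(\eta^{2s-1}/\sigma)$. Hence $\tilde D_j-D_j$ has weight $s+1$.

The remainder after the Taylor polynomial of $h$ of degree $s$, evaluated at $d^2$, also has weight $s+1$. Substitute (11) into that polynomial. Every term omitted from $K_s$ has weight $s+1$, as does every change caused by replacing $D_j$ with $\tilde D_j$. So $h(d^2)-K_s$ has weight $s+1$, which proves (ii). □

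### 5·3. *The estimator*

By Lemma 3(i), the average of $f_s$ determines the function $\tilde F(P)=\operatorname{ave}_iK_s(P,Q_i)$. It also determines $\hat P$. For a sufficiently small constant $\delta_3$, let $\tilde P$ minimize $\tilde F$ over the ball

$$
\{P\in\mathcal P:\ d(P,\hat P)\le\delta_3\sigma(\hat P)\},
$$

and put $\tilde P=\hat P$ if $\sigma(\hat P)=0$. This rule does not use $\epsilon$, $\sigma$ or the centre.

THEOREM 4. *For $s\ge1$, all $\epsilon,\sigma>0$ and every sample in $\mathcal C_n(\epsilon,\sigma)$, we have $d(\tilde P,P_*)\le C\omega_{2s}(\epsilon,\sigma)$. Consequently, for $r\in\{2s,2s+1\}$, $n\ge2s+1$ and $0<\epsilon,\sigma\le\delta$,*

$$
c\,\omega_{2s}(\epsilon,\sigma)\le\inf_f\operatorname{err}_n(f;\epsilon,\sigma)\le C\omega_{2s}(\epsilon,\sigma),
$$

*where $f$ ranges over all finite lists of equivariant tensors of order at most $r$.*

*Proof.* Write $\sigma_0=\sigma(P_0)\ge\sigma$, and take $\delta_4$ small compared with $\delta_3$. If $\epsilon>\delta_4\sigma_0$, then (7) gives $\sigma(\hat P)\le C\epsilon$. Hence $d(\tilde P,P_*)\le C\epsilon$, which suffices.

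Otherwise, (7) shows that $\sigma_0/2\le\sigma(\hat P)\le2\sigma_0$ and that $P_*$ belongs to the ball. Put $t=d(\tilde P,P_*)\le4\delta_3\sigma_0$. Join aligned pre-shapes of $P_*$ and $\tilde P$ by a great-circle arc. It has length at most $2t$. Each of its points is within $t+3\epsilon$ of all the data and has smallest singular value at least $\sigma_0/2$.

Since $\tilde F(\tilde P)\le\tilde F(P_*)$, inequality (4) and Lemma 3(ii) give

$$
\tfrac12t^2\le(F-\tilde F)(\tilde P)-(F-\tilde F)(P_*)\le Ct(t+3\epsilon)^{2s+1}/\sigma_0^{2s}.
$$

Thus $t\le C\delta_3^{2s}t+C\epsilon^{2s+1}/\sigma_0^{2s}$, with $C$ independent of $\delta_3$. Choosing $C\delta_3^{2s}\le1/2$ proves the upper bound. The lower bound is Theorem 3. □

## 6. The dimension of the embedding

### 6·1. *With and without a reference shape*

We now allow weighted samples, that is, arbitrary finitely supported distributions. Lemma 1 and the upper bounds above remain valid, with square roots of the weights used in the stacking argument for (7).

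Fix $\sigma$. Let $N_{\rm eq}(k,p)$ be the least dimension of an equivariant feature map whose optimal worst-case error is $O(\epsilon^p)$ as $\epsilon\to0$. Define $N_{\rm ref}(k,p)$ in the same way, except that $f$ and $T$ are arbitrary and may depend on $\epsilon$ and on the centre $P_0$. Here and in the following proof, constants in error bounds may depend on $k$ and $\sigma$.

THEOREM 5. *Let $s\ge1$ and $2s-1<p\le2s+1$, and let $\sigma>0$ be sufficiently small in terms of $m$, $h$ and $s$. For $k\ge\max(8s+3,m+s+1)$,*

$$
\binom{\lfloor q/2\rfloor}{2s}\le N_{\rm eq}(k,p)\le C_{m,s}\,q^{2s},\qquad\binom{q-m}{s}\le N_{\rm ref}(k,p)\le2\binom{mq+s}{s}.
$$

*In particular, $N_{\rm eq}\asymp k^{2s}$ and $N_{\rm ref}\asymp k^s$ as $k\to\infty$.*

*Proof.* The upper bound on $N_{\rm eq}$ follows from (13) and Theorem 4. The Appendix shows that an equivariant map of dimension less than $\binom{\lfloor q/2\rfloor}{2s}$ has degree at most $2s-1$. By Theorem 3, its error is at least $c\epsilon^{2s-1}$, which gives the lower bound.

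For the upper bound on $N_{\rm ref}$, take smooth coordinates $x$ for $P$ and $y$ for $Q$, centred at $P_0$, on the manifold of full-rank shapes. This manifold has dimension at most $mq$. Every monomial in the Taylor polynomial of $h\{d^2(P,Q)\}$ of total degree $2s+1$ has degree at most $s$ in $x$ or in $y$. The polynomial can therefore be written as

$$
\sum_{|\alpha|\le s}\{x^\alpha a_\alpha(y)+b_\alpha(x)y^\alpha\}.
$$

Use the functions $a_\alpha(y)$ and $y^\alpha$ as features. If two samples within $\epsilon$ of $P_0$ have the same averages, then $F_1-F_2$ has gradient $O(\epsilon^{2s+1})$ within $O(\epsilon)$ of $P_0$. This is uniform in $P_0$ by compactness. By (4), their means satisfy

$$
d^2(P_1,P_2)\le(F_1-F_2)(P_2)-(F_1-F_2)(P_1)\le C\epsilon^{2s+1}d(P_1,P_2).
$$

It thus suffices to return the mean of any such sample having the observed averages.

For the lower bound on $N_{\rm ref}$, use the centre (6) and put $J=q-m$. Let $a=(1,0,\dots,0)^\top$ and $b=(\gamma,1,0,\dots,0)^\top$ in $\mathbb R^m$, with $\gamma$ to be chosen. For small $x,y\in\mathbb R^J$, define the pre-shapes

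$$
X(x)=\frac{(L_\sigma,\ ax^\top)}{(1+\|x\|^2)^{1/2}},\qquad Y(y)=\frac{(L_\sigma,\ by^\top)}{(1+\|b\|^2\|y\|^2)^{1/2}}.
$$

With $t=x^\top y$, the formula for $2\times2$ matrices gives

$$
\|X(x)Y(y)^\top\|_*=\frac{1-5\sigma^2+\{(5\sigma^2+\gamma t)^2+t^2\}^{1/2}}{(1+\|x\|^2)^{1/2}(1+\|b\|^2\|y\|^2)^{1/2}} .
$$

After extending $h$ smoothly to the left of zero, we can write $h(d^2)=\Psi(\|x\|^2,\|y\|^2,t)$ with $\Psi$ smooth near the origin. In particular,

$$
\Psi(0,0,5\sigma^2v)=h\big(10\sigma^2[1-\{(1+\gamma v)^2+v^2\}^{1/2}]\big).
$$

The coefficient of $v^s$ in the square root is a nonzero polynomial in $\gamma$. It equals $\gamma$ if $s=1$, and has leading term $\frac12(-\gamma)^{s-2}$ if $s\ge2$. Fix $\gamma$, depending only on $s$, at which it does not vanish. As in (10), the nonlinear terms of $h$ contribute only $O(\sigma^4)$. Hence $\psi=\partial_t^s\Psi(0,0,0)\ne0$ for small $\sigma$.

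Suppose that $f$ has dimension less than $\binom Js$. Let $r$ be a sufficiently small constant multiple of $\epsilon$, and let $Q_\eta$ be the shape of $Y(r\eta)$ for $\eta\in\{-1,1\}^J$. The Walsh functions $\prod_{j\in I}\eta_j$ with $|I|=s$ span a space of dimension $\binom Js$. It therefore contains a function $\nu$ such that

$$
\sum_\eta\nu(\eta)f(Q_\eta)=0,\qquad\max_\eta|\nu(\eta)|=|\nu(\xi)|=1
$$

for some $\xi\in\{-1,1\}^J$. Let $\mu_\pm$ give weight $2^{-J}\{1\pm\nu(\eta)\}$ to $Q_\eta$. These are probability distributions with the same average of $f$. Denote their objective functions by $F_\pm$.

By orthogonality of the Walsh functions, $2^{-J}\sum_\eta\nu(\eta)(\xi^\top\eta)^j$ is zero for $j<s$ and equals $s!\,\nu(\xi)$ for $j=s$. Taylor expansion of $\Psi$ in its last argument gives

$$
(F_+-F_-)\{X(0)\}=0,\qquad(F_+-F_-)\{X(r\xi)\}=2\psi\,\nu(\xi)r^{2s}+O(r^{2s+2}).
$$

By the mean value theorem, $\|\operatorname{grad}(F_+-F_-)(X_*)\|\ge cr^{2s-1}$ at some $X_*=X(u\xi)$ with $0<u<r$.

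It remains to move one of the means to $X_*$. Align each observation $Y$ of $\mu_+$ with $X_*$ and replace it by $2\langle Y,X_*\rangle X_*-Y$. Call the resulting distribution $\mu_0$. For small $r$, the new pre-shapes are aligned with $X_*$, are at the same distances from it, and have the opposite tangential components.

The mixtures $(\mu_++\mu_0)/2$ and $(\mu_-+\mu_0)/2$ lie within $\epsilon$ of $P_\sigma$ and have the same average of $f$. By (3), $X_*$ is stationary for the first, so its shape is the mean of the first by Lemma 1. For the second, the gradient at $X_*$ has norm at least $cr^{2s-1}$. By (5), the two means are at least $c\epsilon^{2s-1}$ apart. The constant does not depend on $f$, so the error cannot be $O(\epsilon^p)$. □

### 6·2. *Discussion*

The two regimes of Theorem 1 are visible in Table 1 of Dryden et al. (2008). For $n=100$ and singular values in the ratio $1:1:2.5$, a tenfold increase in the noise raises the distance between the mean $\phi$-shape and the partial Procrustes mean from $0.00038$ to $0.035$. This is nearly quadratic growth. For the ratio $1:1:100$, the distance rises from $0.0088$ to $0.12$, which is nearly linear. Corollary 1 shows that, in the worst case, no equivariant embedding avoids the linear regime.

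Away from degenerate shapes, one further power of $\epsilon$ is available from $m+2$ averaged matrices. Any gain beyond that with an equivariant embedding requires of order $k^4$ coordinates. Knowing a nearby reference shape halves the exponent of $k$ at every order of accuracy.

We leave two questions open. For a single embedding that is neither equivariant nor adapted to a reference shape, Theorem 5 places the least dimension between the orders $k^s$ and $k^{2s}$, without determining it. Also, the estimator of §5·3 is defined by a minimization, and we have given a closed form only for third-order accuracy at fixed $\sigma$.

## Appendix

### *The degree of a small representation*

Let $l=\lfloor q/2\rfloor\ge4s+1$, and suppose that $\Gamma(U_\theta)$ contains a frequency of modulus at least $2s$. We show that $\Gamma$ has dimension at least $\binom l{2s}$.

The weights of the complexification of $\Gamma$ are vectors $\mu\in\mathbb Z^l$, and the frequencies of $\Gamma(U_\theta)$ are their first coordinates. We use two standard facts (Humphreys, 1972, §21). First, the set of weights is invariant under permutations of the coordinates. Secondly, if $\mu$ is a weight and $\alpha$ is a root with $\mu^\top\alpha>0$, then $\mu-\alpha$ is a weight. Every vector with two entries $\pm1$ and the others zero is a root. For such a root, $\|\mu-\alpha\|<\|\mu\|$ whenever $\mu^\top\alpha\ge2$.

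Among the weights with $\sum_j|\mu_j|\ge2s$, choose one of least Euclidean norm. If $\sum_j|\mu_j|\ge2s+2$, a root supported on the two coordinates of largest modulus has $\mu^\top\alpha\ge2$, and subtracting it contradicts minimality. Hence the sum is $2s$ or $2s+1$, and $\mu$ has a zero coordinate.

If some $|\mu_j|\ge2$, subtracting a root moves one unit from that coordinate to a zero coordinate. This preserves the sum and lowers the norm, which is again impossible. Thus $\mu$ has exactly $2s$ or $2s+1$ nonzero entries. Its permutations give at least $\binom l{2s}$ distinct weights, and the claim follows.

## References

BANDULASIRI, A., BHATTACHARYA, R. N. & PATRANGENARU, V. (2009). Nonparametric inference for extrinsic means on size-and-(reflection)-shape manifolds with applications in medical imaging. *J. Mult. Anal.* **100**, 1867–82.

BHATIA, R., JAIN, T. & LIM, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* **37**, 165–91.

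BHATTACHARYA, A. (2008). Statistical analysis on manifolds: a nonparametric approach for inference on shape spaces. *Sankhyā* A **70**, 223–66.

BHATTACHARYA, R. N. & PATRANGENARU, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds, I. *Ann. Statist.* **31**, 1–29.

DRYDEN, I. L., KUME, A., LE, H. & WOOD, A. T. A. (2008). A multi-dimensional scaling approach to shape analysis. *Biometrika* **95**, 779–98.

HUCKEMANN, S. F. (2012). On the meaning of mean shape: manifold stability, locus and the two sample test. *Ann. Inst. Statist. Math.* **64**, 1227–59.

HUMPHREYS, J. E. (1972). *Introduction to Lie Algebras and Representation Theory*. New York: Springer.

KENT, J. T. (1994). The complex Bingham distribution and shape analysis. *J. R. Statist. Soc.* B **56**, 285–99.

KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–47.

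LESNIEWSKI, A. & RUSKAI, M. B. (1999). Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. *J. Math. Phys.* **40**, 5702–24.

LI, Y., WANG, R. & WOODRUFF, D. P. (2021). Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* **50**, 1287–335.

PENNEC, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds: a non-asymptotic high concentration expansion in the small-sample regime. arXiv:1906.07418.

TU, S., BOCZAR, R., SIMCHOWITZ, M., SOLTANOLKOTABI, M. & RECHT, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proc. Mach. Learn. Res.* **48**, 964–73.
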